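# The Price of the Horizon in Causal Falsification of Digital Twins

Claude

*Autonomous unpublished manuscript*

## Abstract

Confounded observational data cannot certify a digital twin, but they can refute one. Taufiq (2025, Chapter 4) gives a falsification procedure that is sound under arbitrary confounding. We determine how far its power can be improved. Consider a twin with horizon $T$ and at most $k$ possible trajectories per action sequence, and suppose the observational distribution proves it wrong by more than $\varepsilon$ in total variation. For large $k$, the best sound procedure needs $k^{1-\gamma}$ trajectories in the worst case, where
$$\gamma=(2+o(1))\,\frac{\sqrt\varepsilon}{\log\min(T,1/\varepsilon)}$$
as $\varepsilon\to0$ and $T\to\infty$. Longer horizons therefore make falsification polynomially harder, but the effect stops at $T\approx1/\varepsilon$. The lower bound comes from a survival model with informative withdrawal of treatment. The matching test uses the point at which each trajectory departs from the action sequence being assessed. By comparison, the existing procedure needs at least $k^{1-31\varepsilon}$ trajectories, however its hypotheses are learned from held-out data.

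## 1 Introduction

### 1.1 Motivation

A digital twin predicts how a process would respond to a sequence of interventions. The data available for checking it usually come from agents who knew more than was recorded, so even a correct twin may disagree with them. Chapter 4 of Taufiq (2025), which also appears as Cornish et al. (2026), handles this with longitudinal causal bounds that hold under any confounding. A twin is rejected when it significantly violates one of these bounds.

That work controls the probability of rejecting a correct twin. It gives no guarantee of rejecting an incorrect one, and it proposes learning which bounds to test as a direction for future research. We ask how much such improvements could achieve.

The horizon is central to this question. A violation can appear at one timestep and vanish at the next, and its timing can differ between subgroups. A long horizon thus gives an error many places to hide.

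### 1.2 Contribution

We find the smallest error that can be reliably detected from $n\le k/\log k$ trajectories. The result holds up to universal constants for every $T\ge2$, and with the exact leading constant in the limit described in Theorem 3.1. It has three components.

- **A lower bound for all sound procedures.** We construct correct and refutable worlds that $n$ trajectories cannot distinguish. The horizon increases the hidden error by a factor of order $\log^2T$, until saturation.
- **A matching test.** Its guarantee does not depend on the number of actions, and it stops deteriorating once $T$ exceeds about $1/\varepsilon$.
- **A separation.** For small $\varepsilon$, choosing causal bounds on held-out data and testing them as in Taufiq (2025) is polynomially suboptimal.

### 1.3 Related work

Bounds under arbitrary confounding go back to Manski (1990), and to Peterson (1976) for censored survival times. Zhang and Bareinboim (2019) and Cornish et al. (2026) give longitudinal versions. Our Proposition 2.2 is an identification result of the same kind, in the spirit of Artstein (1983). The recent preprint *Auditing world models with limited controller access* studies the related problem of auditing a simulator under feedback.

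Testing a fully specified distribution on $k$ points takes $O(\sqrt k/\varepsilon^2)$ samples (Valiant and Valiant, 2017). Composite nulls can be much harder, as in positivity testing (Juditsky and Nemirovski, 2002) and tolerant testing (Canonne et al., 2022; Kania et al., 2025). These problems have no temporal structure. To our knowledge, the dependence of falsification on the horizon has not been determined before.

We borrow several tools. Obtaining moment-matched priors by duality follows Lepski et al. (1999), and estimating Chebyshev polynomials without bias follows Wu and Yang (2019). Polyanskiy et al. (2017) use complex analysis to study similar dual problems. For bounded $T$, classical univariate arguments already give the order in Theorem 3.1. The new ingredients are moment matching over whole survival curves (Proposition 4.1) and the departure inequality (Lemma 5.1).

## 2 Causal formulation

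### 2.1 The real-world process and the twin

We use the model of Taufiq (2025, Chapter 4), with finite action and observation spaces and a constant initial observation. The real world has potential outcomes $X_t(a_{1:t})$ for $1\le t\le T$. An agent chooses actions $A_{1:T}$, which may depend on these outcomes in any way. We observe $n$ i.i.d. copies of $(A_{1:T},X_{1:T}(A_{1:T}))$.

The twin has potential outcomes $\widehat X_t(a_{1:t})$. It is *correct* if $\widehat X_{1:T}(a)$ and $X_{1:T}(a)$ have the same law for every action sequence $a=a_{1:T}$. It has *size at most $k$* if each $\widehat X_{1:T}(a)$ takes at most $k$ values. We treat the twin's laws as known. Remark A.2 shows that running the twin is enough.

### 2.2 Falsifiable error

Fix $a$ and define
$$N=\max\{0\le t\le T:A_{1:t}=a_{1:t}\},\qquad V=X_{1:N}(A_{1:N}).$$
We call $V$ the *departure history*. Histories $v=x_{1:t}$ form a tree rooted at the empty history, and we write $v\preceq v'$ when $v$ is a prefix of $v'$. Let
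$$p(v)=\mathbb P(v\preceq V),\qquad q(v)=\mathbb P\big(v\preceq\widehat X_{1:T}(a)\big).$$
Since $V\preceq X_{1:T}(a)$, a correct twin satisfies $p\le q$.

**Definition 2.1.** The *falsifiable error* is $\Delta=\max_a\Delta(a)$, where
$$\Delta(a)=\max_{\mathcal S}\sum_{v\in\mathcal S}\big(p(v)-q(v)\big)$$
and $\mathcal S$ ranges over prefix-free sets of histories.

This is exactly the error that unlimited data would establish.

**Proposition 2.2.** *Among all real-world processes with the given observational distribution, the smallest total variation distance between the laws of $X_{1:T}(a)$ and $\widehat X_{1:T}(a)$ is $\Delta(a)$.*

All proofs are in the Appendix, and logarithms are natural.

### 2.3 Sound procedures

Fix $\alpha\in(0,1/2)$. A possibly randomised procedure is *sound* for a twin if it rejects with probability at most $\alpha$ whenever that twin is correct, whatever the agent does.

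Let $\varepsilon^*(n,k,T)$ be the infimum of those $\varepsilon$ with the following property. Every twin of horizon $T$ and size at most $k$ has a sound procedure that rejects with probability at least $1-\alpha$ whenever $\Delta>\varepsilon$. Note that $\varepsilon^*\le1$.

## 3 The limits of falsification

### 3.1 Statement of result

**Theorem 3.1.** *Let $T\ge2$ and $1\le n\le k/\log k$. Write $n=k^{1-\gamma}$ and $h=\min(T,\gamma^{-2})$.*

*(i) There are universal constants $c,C>0$ such that, for $k\ge k_0(\alpha)$,*
$$c\,\gamma^2\log^2(1+h)\le\varepsilon^*(n,k,T)\le C\,\gamma^2\log^2(1+h).$$

*(ii) If $k\to\infty$, $h\to\infty$ and $\gamma\log k/\log\log k\to\infty$, then*
$$\varepsilon^*(n,k,T)=\Big(\frac14+o(1)\Big)\gamma^2\log^2h.$$

**Corollary 3.2.** *Let $n^*$ be the least $n$ with $\varepsilon^*(n,k,T)\le\varepsilon$. The lower and upper limits of $\log n^*/\log k$ as $k\to\infty$ both have the form*
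$$1-(2+o(1))\frac{\sqrt\varepsilon}{\log\min(T,1/\varepsilon)},$$
*where $o(1)$ vanishes as $\min(T,1/\varepsilon)\to\infty$.*

**Intuition.** A history of probability about $1/k$ is seen at most about $L=1/\gamma$ times. In effect, we can only estimate polynomials of degree $L$ in the ratios $p/q$. A polynomial bounded by one on $[0,1]$ can grow to about $e^{2L\sqrt\varepsilon}$ at $1+\varepsilon$. A violation lasting one step in $T$ becomes visible when this amplification reaches $T$. However, a fraction of order $\varepsilon$ of all trajectories must *depart* at a violating history, so amplification of order $1/\varepsilon$ always suffices.

### 3.2 Comparison with unconfounded data

The horizon has no such effect when the actions are known to be sequentially randomised. For a given $a$, extend each $V$ to a full trajectory using the twin's conditional law. If the twin is correct, the result has law $q$. In every case, its prefix probabilities are at least $p$, so its distance from $q$ is at least $\Delta(a)$. An identity test therefore detects $\Delta(a)>\varepsilon$ from $O(\sqrt k/\varepsilon^2)$ trajectories, for every $T$.

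### 3.3 Comparison with sample splitting

We recall the procedure of Taufiq (2025). A hypothesis specifies actions $a_{1:t}$, a product set $B=B_1\times\dots\times B_t$, and a function $f$ with values in $[y_{\rm lo},y_{\rm up}]$ on $B$. A trajectory is *selected* if $X_s(A_{1:s})\in B_s$ for all $s\le\min(N,t)$. Let $Y_{\rm lo}=f(X_{1:t}(A_{1:t}))$ if $N\ge t$, and $Y_{\rm lo}=y_{\rm lo}$ otherwise.

For a correct twin that gives $B$ positive probability, the longitudinal causal bound (Cornish et al., 2026, Theorem 6) states that
$$\mathbb E[Y_{\rm lo}\mid\text{selected}]\le\widehat Q:=\mathbb E\big[f(\widehat X_{1:t}(a_{1:t}))\mid\widehat X_{1:t}(a_{1:t})\in B\big].\tag{1}$$
Upper bounds follow by replacing $f$ with $-f$.

The hypotheses are chosen using a held-out part of the data. Each is tested by comparing one-sided Hoeffding intervals for the two sides of (1), and Holm's correction is applied. No rejection is made unless some observed trajectory follows $a_{1:t}$ and lies in $B$, and some simulated trajectory lies in $B$.

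We call this a *sample-splitting procedure*. We allow any rule for choosing finitely many hypotheses, and any number of twin runs.

**Proposition 3.3.** *Fix $\varepsilon\in(0,1/40)$ and $T\ge2$, and let $n\le k^{1-31\varepsilon}$. There is a twin of size at most $k$ for which every sample-splitting procedure rejects with probability at most $\alpha+o(1)$, as $k\to\infty$, under some process with $\Delta>\varepsilon$.*

For small $\varepsilon$, the saving in the exponent can thus be raised from $O(\varepsilon)$ to order $\sqrt\varepsilon/\log\min(T,1/\varepsilon)$, and no further.

## 4 A twin that is hard to falsify

### 4.1 A survival model

Fix integers $m\ge1$ and $1\le H\le T-1$, and a hazard $\eta\in(0,1)$. The actions are treatment ($1$) and no treatment ($0$).

The twin first outputs a stratum, uniform on $\{1,\dots,m\}$. It independently draws $\widehat R\in\{0,\dots,H\}$ with $\mathbb P(\widehat R\ge t)=(1-\eta)^t$. For $1\le t\le H$, it outputs an adverse event, coded $1$, at step $t+1$ if $\widehat R=t-1$ and $a_1=\dots=a_{t+1}=1$. All its other outputs are $0$. Its size is at most $m(H+1)$.

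In the data, the stratum is uniform and no adverse event ever occurs. The agent treats at steps $1,\dots,R+1$ and then stops. In stratum $i$, the duration $R\in\{0,\dots,H\}$ satisfies
$$\mathbb P(R\ge t\mid\text{stratum }i)=(1-\eta)^t z^{(i)}_t,\qquad1\le t\le H.$$
With the convention $z_0=1$, this defines a distribution exactly when $z^{(i)}$ lies in
$$\mathcal Z_H=\{z\in[0,\infty)^H:(1-\eta)z_t\le z_{t-1}\text{ for }1\le t\le H\}.$$
Any such data can arise in a world without adverse events.

Let $\mathcal K_H=\mathcal Z_H\cap[0,1]^H$. If every $z^{(i)}$ lies in $\mathcal K_H$, the same data can also arise when the twin is correct. Indeed, we can then couple $R\le\widehat R$ within each stratum and let the real world follow the twin. This describes a clinician who always withdraws treatment in time.

On the other hand, under constant treatment the history consisting of $i$ followed by $t$ zeros has $q=(1-\eta)^t/m$ and $p=qz_t^{(i)}$. Choosing at most one such history in each stratum gives
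$$\Delta\ge\frac1m\sum_{i=1}^mD(z^{(i)}),\qquad D(z):=\max_{1\le t\le H}(1-\eta)^t(z_t-1)_+.\tag{2}$$

### 4.2 Indistinguishable survival curves

**Proposition 4.1.** *Let $L\ge1$ be an integer. In each case below, there are probability measures $\Pi_0$ on $\mathcal K_H$ and $\Pi_1$ on $\mathcal Z_H\cap[0,1+y]^H$ that agree on all polynomials of total degree at most $L$, and that satisfy the stated bound.*

*(a) If $H=1$, $\eta=1/2$ and $y=L^{-2}$, then $\mathbb E_{\Pi_1}D\ge y/(2e^2)$.*

*(b) If $H\ge8$, $\eta=1/H$, $L\ge52\sqrt H\log^3H$ and*
$$y=\Big(\frac{\log(H/\log H)}{2L}\Big)^2,$$
*then $\mathbb E_{\Pi_1}D\ge(1-10/\log H)\,y$.*

**Intuition.** We want each timestep to have an independent chance, slightly above $1/H$, of reaching $1+y$. Univariate moment matching would disguise this by spreading $z_t$ over all of $[0,1]$. Survival curves cannot rise, however, so independent coordinates must stay in an interval of length about $1/H$. Matching moments on that interval alone would lose a factor of $H$ in $y$.

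We avoid this loss by showing that polynomials bounded on the whole of $\mathcal K_H$ extrapolate from the short interval almost as stably as from $[0,1]$. A correction of very small mass, supported on $\mathcal K_H$, then matches the moments exactly.

## 5 Falsification methodology

### 5.1 Violations are visible at departure

Fix $a$ and let $\mathcal T=\{v:q(v)>0\}$. A function $u$ on $\mathcal T$ is *additive* if its value at each non-leaf is the sum of its values at the children. Let $\bar V$ be the longest prefix of $V$ in $\mathcal T$.

**Lemma 5.1.** *If $u>0$ is additive, $b>0$, and $\mathcal S\subseteq\mathcal T$ is prefix-free, then*
$$\mathbb P\big(p(\bar V)>b\,u(\bar V)\big)\ge\sum_{v\in\mathcal S}\big(p(v)-b\,u(v)\big).$$

The right side can collect violations from all timesteps. The left side involves one history per trajectory, with no factor of $T$.

### 5.2 Testing procedure

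Set
$$\delta=(\log k)^{-3},\qquad\lambda=\frac n4,\qquad\tau=\frac1{\lambda\delta^3},\qquad\Lambda=\frac{8k}{n\delta^4},\qquad L=\Big\lfloor\frac{\log k}{\log(72\Lambda)}\Big\rfloor-2.$$
Let $g(z)=\sum_{j=0}^Lg_jz^j$ be the shifted Chebyshev polynomial defined by $g(\cos^2\vartheta)=\cos^2(L\vartheta)$. It takes values in $[0,1]$ on $[0,1]$. It is increasing and convex on $[1,\infty)$, where $g(\cosh^2s)=\cosh^2(Ls)$.

Take three disjoint parts of the data:

- a *pilot sample* of size $\lceil\delta^{-2}\rceil$;
- a *probe sample* of size $\lfloor n/4\rfloor$;
- a *count sample* of independent $\mathrm{Poisson}(\lambda)$ size. If this size exceeds $n/2$, stop without rejecting.

Carry out the following for each action sequence $a$ in the pilot sample.

1. Reject if some trajectory in the count sample has $V\notin\mathcal T$.
2. For $v\in\mathcal T$, let $M(v)$ be the number of trajectories in the count sample with $v\preceq V$, and put
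$$u(v)=q(v)+\frac\delta k\,\#\{\text{leaves of }\mathcal T\text{ extending }v\}.$$
Reject if $M(v)>(1+\delta)\lambda\max(u(v),\tau)$ for some $v$.
3. Call $v$ *light* if $u(v)\le\tau$. For light $v$, set
$$\hat g(v)=\sum_{j=0}^Lg_j\frac{(M(v))_j}{(\lambda u(v))^j},$$
where $(M)_j$ is the falling factorial. Set $\hat g(v)=0$ otherwise.
4. Average $\hat g(\bar V)$ over the probe sample. Reject if the average exceeds $2$.
5. For each probe trajectory, draw $t$ uniformly from $\{1,\dots,T\}$. Evaluate $\hat g$ at the length-$t$ prefix of $\bar V$, using $0$ if $\bar V$ is too short. Reject if the average exceeds $2$.

**Proposition 5.2.** *Suppose $k$ exceeds a universal constant, $n\le k$ and $L\ge1$. For $\theta\in(0,1]$, define $s>0$ and $y$ by*
$$\sinh^2s=\frac{4\min(T,L^2)}\theta,\qquad y=\sinh^2(s/L).$$
*The procedure rejects a correct twin with probability at most $\delta$. If $\Delta\ge(1+\theta)y+4\delta$, it rejects with probability at least $1-\delta$.*

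## 6 Discussion

Remaining sound under arbitrary confounding has a cost that depends on the horizon. The smallest detectable error grows as $\log^2T$ and then stops growing. The lower bound applies to every refinement of the existing methodology that remains sound, including adaptive searches over hypotheses and sharper confidence intervals.

**Limitations.** These are worst-case results for large $k$, and the constants in our test are not tuned for practice. We do not treat $n>k/\log k$, or find the leading constant when $h$ is bounded. A baseline covariate with known law can be counted as one extra step, but our upper bound does not cover one with unknown law. Finally, $\Delta$ concerns fixed action sequences. We do not know whether saturation persists when error is maximised over policies that react to observations.

## Appendix A: Proofs

### A.1 Proof of Proposition 2.2

Let $q'(v)=\mathbb P(v\preceq X_{1:T}(a))$ in any compatible world. Then $q'\ge p$. A prefix-free set specifies disjoint events, so the total variation distance is at least $\Delta(a)$.

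For the converse, work on the tree of all histories. Define
$$e(v)=\max\Big\{(p(v)-q(v))_+,\ \sum_ce(c)\Big\},$$
where $c$ ranges over the children of $v$. At the root, $e$ equals $\Delta(a)$.

We claim that any value $q'(v)\ge p(v)$ extends to an additive $q'\ge p$ below $v$ with
$$\sum_{\text{leaves }w\succeq v}(q'(w)-q(w))_+\le\max\{q'(v)-q(v),\,e(v)\}.$$
This is clear at a leaf. At any other node, there are two cases.

- If $q'(v)\le\sum_c(q(c)+e(c))$, split $q'(v)$ into values $q'(c)\in[p(c),q(c)+e(c)]$. This is possible because $\sum_cp(c)\le p(v)$. By induction, the sum over leaves is at most $\sum_ce(c)\le e(v)$.
- Otherwise, split it so that every $q'(c)\ge q(c)+e(c)$. By induction, the sum is at most $q'(v)-q(v)$.

Starting from $q'=1$ at the root gives a law within distance $\Delta(a)$ of $q$.

To realise this law, change only the unobserved outcomes $X_t(a_{1:t})$ with $t>N$. Generate them by moving from $v$ to its child $c$ with probability proportional to $q'(c)-p(c)$. If $v$ has length $t$ and is reached with probability $q'(v)$, then it is reached with $N\le t$ with probability $\sum_c(q'(c)-p(c))$. Each child $c$ is therefore reached with probability $q'(c)$. ∎

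### A.2 Proof of Proposition 4.1

We use two standard facts.

**Growth of polynomials.** If $P$ has complex coefficients and degree at most $L$, and $|P|\le1$ on $[0,c]$, then
$$|P(w)|\le\exp\big(2L\sqrt{|w|/c}\big)\qquad\text{for all }w\in\mathbb C.\tag{3}$$
Indeed, $P(c\sin^2\vartheta)$ is a trigonometric polynomial of degree at most $2L$, bounded by one on $\mathbb R$. By the maximum principle, its modulus is at most $e^{2L|\operatorname{Im}\vartheta|}$. Also $|\sin\vartheta|\ge|\operatorname{Im}\vartheta|$.

**Duality.** Suppose a compactly supported probability measure $\Pi$ satisfies
$$\Big|\int F\,d\Pi\Big|\le C_0\sup_{\mathcal K_H}|F|\tag{4}$$
for every real polynomial $F$ of degree at most $L$. By the Hahn–Banach and Riesz theorems, some signed measure $\zeta$ on $\mathcal K_H$ with $\|\zeta\|\le C_0$ agrees with $\Pi$ on these polynomials. Taking $F=1$ gives $\|\zeta_+\|=1+\|\zeta_-\|$. Hence
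$$\Pi_0=\frac{\zeta_+}{\|\zeta_+\|},\qquad\Pi_1=\frac{\Pi+\zeta_-}{\|\zeta_+\|}$$
are probability measures with matching moments, and $\mathbb E_{\Pi_1}D\ge\mathbb E_\Pi D/C_0$.

For part (a), let $\Pi$ be the point mass at $1+y\in\mathcal Z_1$. Inequality (3) gives (4) with $C_0=e^2$, and $D(1+y)=y/2$.

For part (b), put
$$I=[1-\eta/2,\,1],\qquad\Gamma=\{(z,b):0\le b\le z\le1\}\cup(I\times\{1\}),\qquad\kappa=\frac{e^2H}{\log H}.$$

**Lemma A.1.** *Under the assumptions of part (b), every real polynomial $G(z,b)$ of degree at most $L$ satisfies*
$$|G(1+y,1)|\le\kappa\sup_{z\in I}|G(z,1)|+H^{-2}\sup_\Gamma|G|.$$

*Proof.* Normalise so that $\sup_\Gamma|G|=1$. Let
$$\psi(s)=G(1-s^2,1),\qquad\rho=\sqrt{\eta/2},\qquad\beta=\sup_{[-\rho,\rho]}|\psi|=\sup_{z\in I}|G(z,1)|\le1.$$
We may assume $\beta>0$. Write $s=x+i\sigma$, and note that $|\psi|$ is symmetric about both axes. We must bound $|\psi(i\sqrt y)|$.

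*Step 1: bounds from the triangle.* Apply (3) with $c=1$ to
$$w\mapsto G\Big(1-w,\frac{1-w}{1+\sigma^2}\Big)$$
at $w=-\sigma^2$. This gives $|\psi(i\sigma)|\le e^{2L|\sigma|}$.

Next, $G(1-w,1-w-w')$ is bounded by one for $w,w'\in[0,1/2]$. Applying (3) in each variable at $(w,w')=(s^2,-s^2)$ gives $|\psi(s)|\le e^{6L|s|}$ for all complex $s$.

*Step 2: the sharp growth rate near zero.* Consider the quarter disc $x,\sigma>0$, $|s|<\rho$. The subharmonic function $\log|\psi(s)|-2L\sigma$ is at most $0$ on its straight sides, and at most $6L\rho$ on its arc. The harmonic measure of the arc is
$$\frac2\pi\arg\frac{\rho^2+s^2}{\rho^2-s^2}=\frac2\pi\arctan\frac{4x\sigma\rho^2}{\rho^4-|s|^4},$$
which is at most $3x\sigma/\rho^2$ when $|s|\le\rho/2$. The two-constants theorem (Ransford, 1995) and symmetry give
$$\log|\psi(s)|\le2L|\sigma|\,(1+9|x|/\rho)\qquad\text{for }|s|\le\rho/2.$$

*Step 3: using the bound on $I$.* Let $r=\rho/(9\log H)$ and $\Omega=2L(1+1/\log H)$. On the upper half disc of radius $r$, the function $\log|\psi(s)|-\Omega\sigma$ is at most $0$. On the diameter, it is at most $\log\beta$.

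The assumption on $L$ gives
$$\chi:=\frac{2\sqrt y}{r}\le\frac{9\sqrt{2H}\log^2H}{L}\le\frac1{4\log H}.\tag{5}$$
So $i\sqrt y$ lies in the half disc. The harmonic measure of the semicircle at that point is $(4/\pi)\arctan(\sqrt y/r)\le\chi$. A second application of the two-constants theorem yields
$$|\psi(i\sqrt y)|\le e^{\Omega\sqrt y}\beta^{1-\chi}\le\frac{eH}{\log H}\,\beta^{1-\chi}.$$
Finally, $\beta^{1-\chi}\le e\max(\beta,e^{-1/\chi})\le e(\beta+H^{-4})$, and $\kappa H^{-4}\le H^{-2}$. ∎

**One timestep.** Equip $C(I)\oplus C(\Gamma)$ with the norm $\kappa\|\cdot\|_\infty+H^{-2}\|\cdot\|_\infty$. By Lemma A.1 and the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $I$ with $\|\mu\|\le\kappa$ such that
$$\Big|G(1+y,1)-\int G(z,1)\,d\mu(z)\Big|\le H^{-2}\sup_\Gamma|G|$$
for every $G$ of degree at most $L$. Taking $G=1$ shows that $\|\mu_+\|\le1+\|\mu_-\|+H^{-2}$. The probability measure
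$$\nu=\frac{\mathrm{Dirac}(1+y)+\mu_-}{1+\|\mu_-\|}$$
therefore satisfies
$$\Big|\int G(z,1)\,d\nu(z)\Big|\le(1+2H^{-2})\sup_\Gamma|G|,\qquad\nu(\{1+y\})\ge\frac1{1+\kappa}\ge\frac{\log H}{9H}.\tag{6}$$

**All timesteps.** Take $\Pi=\nu^{\otimes H}$. By (5), $y\le\rho^2=\eta/2$. Hence $(1-\eta)(1+y)\le1-\eta/2$, and $\Pi$ is supported on $\mathcal Z_H$.

Keep $\eta=1/H$ and define $\mathcal K_j$ for $j\le H$ as before, with $\mathcal K_0$ a single point. Let $F$ be a polynomial of degree at most $L$ on $\mathbb R^j$, and let $z'\in\mathcal K_{j-1}$. Every $(z,b)\in\Gamma$ satisfies $(1-\eta)b\le z$, so $(z,bz')\in\mathcal K_j$. Applying (6) to $G(z,b)=F(z,bz')$ gives
$$\sup_{z'\in\mathcal K_{j-1}}\Big|\int F(z,z')\,d\nu(z)\Big|\le(1+2H^{-2})\sup_{\mathcal K_j}|F|.$$
The integral is again a polynomial of degree at most $L$ in $z'$. Integrating out the coordinates from first to last proves (4) with
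$$C_0=(1+2H^{-2})^H\le1+3/H.$$

Let $J$ be the first index at which an infinite i.i.d. sequence from $\nu$ equals $1+y$. By (6), $\mathbb EJ\le9H/\log H$. The first $H$ coordinates satisfy $D\ge y(1-J/H)$. Thus
$$\mathbb E_{\Pi_1}D\ge y\,\frac{1-9/\log H}{1+3/H}\ge y\Big(1-\frac{10}{\log H}\Big).\qquad∎$$

### A.3 Proof of Lemma 5.1

Fix $v\in\mathcal S$. Let $\mathcal W$ be the set of minimal histories $w\succeq v$ in $\mathcal T$ with $p(w)\le b\,u(w)$. This set is prefix-free.

If $\bar V\succeq v$ and $p(\bar V)\le b\,u(\bar V)$, then $\bar V$ extends a member of $\mathcal W$. That event has probability at most
$$\sum_{w\in\mathcal W}p(w)\le b\sum_{w\in\mathcal W}u(w)\le b\,u(v).$$
Hence $\mathbb P\big(\bar V\succeq v,\ p(\bar V)>b\,u(\bar V)\big)\ge p(v)-b\,u(v)$. These events are disjoint for different $v\in\mathcal S$, so we may sum. ∎

### A.4 Proof of Proposition 5.2

Since $L\ge1$, we have $n\ge k^{2/3}$, so the three samples fit when $k$ is large. We analyse the procedure with an untruncated Poisson count sample. Truncation only removes rejections, and it occurs with probability at most $e^{-n/12}$.

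Condition on the pilot sample and fix one of its action sequences. Write $z(v)=p(v)/u(v)$. The function $u$ is additive, with $\delta/k\le u\le1+\delta$. Each $M(v)$ is $\mathrm{Poisson}(\lambda p(v))$, and counts in disjoint subtrees are independent.

**The screening step.** If the twin is correct, Step 1 never rejects. By Chernoff's bound, a given $v$ triggers Step 2 with probability at most $e^{-1/(3\delta)}$. An only child has the same $u$ as its parent and no larger count, so at most $2k$ nodes need to be considered.

In any world, Chernoff's bound also shows that Step 2 rejects with probability at least $1-e^{-1/(2\delta)}$ unless
$$p(v)\le(1+3\delta)\max(u(v),\tau)\qquad\text{for all }v\in\mathcal T.\tag{7}$$
We may therefore assume (7), which also holds for a correct twin. Light nodes then satisfy $p(v)\le2\tau$ and $z(v)\le\Lambda$. All other nodes satisfy $z(v)\le1+3\delta$.

**Variance.** Let $\widehat\Psi$ be the average in Step 4 or Step 5, and let $\omega(v)$ be the probability that a probe evaluates $\hat g$ at $v$. In Step 5, $\omega(v)=p(v)/T$ for every non-root $v$. The Poisson factorial moments give
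$$\Psi:=\mathbb E\widehat\Psi=\sum_{v\text{ light}}\omega(v)g(z(v)).$$

For $M\sim\mathrm{Poisson}(\ell)$,
$$\mathbb E\big[(M)_j^2\big]=\sum_{i=0}^j\binom ji^2i!\,\ell^{2j-i}\le\ell^j(\ell+j)^j.$$
We also have the following three bounds.

- $L/(\lambda u(v))\le\Lambda$, since $L\le\log k$.
- $\sum_j|g_j|\le6^L$, since $2g-1$ has alternating coefficients and $|2g(-1)-1|\le(3+2\sqrt2)^L$.
- $\max(1,z)^L\le1+g(z)$ for $z\ge0$, since $\cosh^Ls\le\cosh(Ls)$.

Minkowski's inequality now gives, for light $v$,
$$\mathbb E\,\hat g(v)^2\le(72\Lambda)^L\big(1+g(z(v))\big).$$

The light nodes form disjoint subtrees. A probe is always a prefix of $V$, so each such subtree has $\omega$-mass at most $2\tau$. Independence between subtrees and Cauchy–Schwarz within them give
$$\operatorname{Var}\Big(\sum_v\omega(v)\hat g(v)\Big)\le2\tau\sum_v\omega(v)\,\mathbb E\,\hat g(v)^2.$$
Given the counts, $\widehat\Psi$ is an average of $\lfloor n/4\rfloor\ge1/\tau$ i.i.d. terms. By the law of total variance,
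$$\operatorname{Var}\widehat\Psi\le3\tau(72\Lambda)^L(1+\Psi)\le\delta^4(1+\Psi).\tag{8}$$
The last step uses $3\tau\le\Lambda/k$, $(72\Lambda)^{L+2}\le k$ and $\Lambda\ge\delta^{-4}$.

**Soundness.** For a correct twin, $z\le1$ and hence $\Psi\le1$. By (8) and Chebyshev's inequality, the total rejection probability is at most
$$\lceil\delta^{-2}\rceil\big(2ke^{-1/(3\delta)}+4\delta^4\big)\le\delta.$$

**Power.** Let $a^*$ attain $\Delta$, and let $t^*$ be the largest $t$ with $\mathbb P(A_{1:t}=a^*_{1:t})\ge\delta$. In a prefix-free set, histories longer than $t^*$ have total $p$-mass below $\delta$. With probability at least $1-e^{-1/\delta}$, some pilot sequence $a$ agrees with $a^*$ up to time $t^*$. It then has $\Delta(a)\ge\Delta-\delta$. Fix such an $a$.

If $\mathbb P(V\notin\mathcal T)>\delta$, Step 1 rejects with probability at least $1-e^{-\lambda\delta}$. Otherwise, some prefix-free $\mathcal S\subseteq\mathcal T$ has $\sum_{\mathcal S}(p-q)\ge\Delta-2\delta$. Since $y\le\Delta\le1$,
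$$\sum_{v\in\mathcal S}\big(p(v)-(1+y)u(v)\big)\ge\Delta-3\delta-y(1+\delta)\ge\theta y.\tag{9}$$
Moreover $s\ge1$, so $y\ge L^{-2}\ge3\delta$. Every node with $z>1+y$ is therefore light.

For Step 4, Lemma 5.1 and (9) give
$$\Psi\ge\theta y\,g(1+y)\ge\frac{\theta\sinh^2s}{L^2}.$$
For Step 5, convexity gives $g(z)\ge(z-1)\sinh^2(s)/y$ when $z\ge1+y$. By (9),
$$\Psi\ge\frac{\sinh^2s}{Ty}\sum_{v\in\mathcal S:\,z(v)>1+y}u(v)\big(z(v)-1\big)\ge\frac{\theta\sinh^2s}{T}.$$
One of these two means is thus at least $4$. By (8), the corresponding step fails to reject with probability at most $\delta^4(1+\Psi)/(\Psi-2)^2\le2\delta^4$. For large $k$, all the failure probabilities sum to at most $\delta$. ∎

**Remark A.2 (access by simulation).** For each pilot sequence, we may replace $q$ by the empirical law of $k^4$ runs of the twin. Its expected total variation error is at most $k^{-3/2}$, so the error is at most $\delta^4/k$ except with probability $k^{-1/2}\delta^{-4}$. When the error is this small, a correct twin still has $p\le u$, and it triggers Step 1 with probability at most $\delta^4$. The proof then gives the same conclusions with $5\delta$ in place of $4\delta$.

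### A.5 Proofs of Theorem 3.1 and Corollary 3.2

**Upper bounds.** We have $72\Lambda=576\,k^\gamma\log^{12}k$ and $k^\gamma\ge\log k$. For large $k$, this gives
$$\frac1{14\gamma}-3\le L\le\frac1\gamma,\qquad\delta\le\frac{\gamma^2}{\log k}.$$
If $\gamma\le1/100$, Proposition 5.2 with $\theta=1$ proves the upper bound in (i). For larger $\gamma$, it follows from $\varepsilon^*\le1$.

In the setting of (ii), $L=(1+o(1))/\gamma$. For fixed $\theta$, we have $s=(1/2+o(1))\log h$ and $s/L\to0$. Hence
$$\varepsilon^*\le(1+\theta+o(1))\,\frac{\gamma^2\log^2h}{4},$$
and $\theta$ may be taken arbitrarily small.

**Lower bounds.** Use the twin of Section 4 with $m=\lfloor k/(H+1)\rfloor$, where $H$ and a new value of $L$ are chosen below. For $j\in\{0,1\}$, let $P_j$ be the law of the data when $z^{(1)},\dots,z^{(m)}$ are drawn independently from $\Pi_j$.

The stratum labels have the same law under $P_0$ and $P_1$. Given the labels, the likelihood within a stratum containing $d$ trajectories is a polynomial of degree at most $d$ in its parameter. The conditional laws therefore coincide unless some stratum contains more than $L$ trajectories. A union bound gives
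$$\mathrm{TV}(P_0,P_1)\le m(n/m)^{L+1}.\tag{10}$$

Under $P_0$, a sound procedure rejects with probability at most $\alpha$. Under $\Pi_1^{\otimes m}$, inequality (2) and Chebyshev's inequality give $\Delta\ge\mathbb E_{\Pi_1}D-ym^{-1/3}$ with probability at least $1-m^{-1/3}$. If $m\to\infty$ and (10) tends to zero, some process with this much falsifiable error is therefore rejected with probability at most $\alpha+o(1)<1-\alpha$. Thus
$$\varepsilon^*\ge\mathbb E_{\Pi_1}D-ym^{-1/3}.\tag{11}$$

For (i), take $L=\lceil4/\gamma\rceil$ and $H'=\min(T-1,\lfloor L^{1/4}\rfloor)$.

- If $H'\ge e^{20}$, use Proposition 4.1(b) with $H=H'$. Here $\log H$ is at least a constant multiple of $\log(1+h)$.
- Otherwise, $h$ is bounded by a universal constant, and we use Proposition 4.1(a) with $H=1$.

In both cases $H\le(5\log k)^{1/4}$, so $m/n\ge k^\gamma/(4H)\ge k^{\gamma/2}$ for large $k$. Then (10) is at most $1/k$, and (11) proves the claim.

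For (ii), fix $\theta\in(0,1)$ and take
$$L=\lceil(1+\theta)/\gamma\rceil,\qquad H=\min\big(T-1,\lfloor\gamma^{-2+\theta}\rfloor\big).$$
The assumptions of Proposition 4.1(b) eventually hold. Since $\log H=O(\log\log k)=o(\gamma\log k)$, the bound (10) is at most $k^{-\theta+o(1)}$. Also $\log H\ge(1-\theta/2-o(1))\log h$. Hence (11) gives
$$\varepsilon^*\ge(1-o(1))\Big(\frac{1-\theta/2}{1+\theta}\Big)^2\frac{\gamma^2\log^2h}{4}.$$
Letting $\theta\to0$ completes the proof of the theorem.

**The corollary.** Put $h'=\min(T,1/\varepsilon)$ and $\gamma_\pm=(2\pm\theta)\sqrt\varepsilon/\log h'$. As $h'\to\infty$,
$$\log\min(T,\gamma_\pm^{-2})=(1+o(1))\log h'.$$
By (ii), once $h'$ is large and $k$ is then taken large enough, $\varepsilon^*$ is above $\varepsilon$ at $n=\lfloor k^{1-\gamma_+}\rfloor$ and below $\varepsilon$ at $n=\lceil k^{1-\gamma_-}\rceil$. The claim follows because $\varepsilon^*$ is non-increasing in $n$ and $\theta$ is arbitrary. ∎

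### A.6 Proof of Proposition 3.3

Use the twin of Section 4 with $H=1$, $\eta=1/2$ and $m=\lfloor k/2\rfloor$. Let $b=10\varepsilon$. Independently in each stratum, take $z=1+b$ with probability $1/4$, and $z=1-b$ otherwise. Then $\mathbb ED=5\varepsilon/4$, so (2) gives $\Delta>\varepsilon$ with probability $1-o(1)$.

We show that each trajectory, given the earlier ones, has a law compatible with a correct twin. This type of obstruction is familiar from the work of Ramdas et al. (2022) on test martingales.

Each observation multiplies the posterior odds of $z=1+b$ in its stratum by at most $(1+b)/(1-b)\le e^{3b}$. After at most $1/(30\varepsilon)$ observations, these odds are at most $e/3<1$, so the posterior mean $\bar z$ is at most one.

Generate a surrogate dataset sequentially, starting with the held-out part. For each trajectory, draw a uniform stratum and set $R=1$ with probability $\min(\bar z,1)/2$, using the current $\bar z$ in that stratum. The surrogate can be coupled to equal the mixture data unless some stratum receives more than $1/(30\varepsilon)$ trajectories. For large $k$, that event has probability at most
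$$k\,(3k^{-31\varepsilon})^{1/(30\varepsilon)}=o(1).$$

Work under the surrogate, condition on the held-out part, and fix a hypothesis. It can be rejected only if $a_1=1$ and $0\in B_s$ for $2\le s\le t$. In that case, a trajectory is selected exactly when its stratum lies in $B_1$.

Condition also on all the selection indicators. Future strata are independent of the past and present trajectories. So, given the earlier trajectories, each selected trajectory has the law of Section 4 with all parameters in $\mathcal K_1$, conditioned on selection. By (1), its value of $Y_{\rm lo}$ has conditional mean at most $\widehat Q$.

Hoeffding's bound remains valid under this conditional mean assumption, by the Azuma–Hoeffding inequality. At any level $\alpha'$, the lower confidence limit from the data thus exceeds $\widehat Q$ with probability at most $\alpha'/2$. The upper limit from the twin falls below $\widehat Q$ with probability at most $\alpha'/2$. Each $p$-value is therefore valid under the surrogate, and Holm's method rejects with probability at most $\alpha$.

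The rejection probability under the mixture is consequently at most $\alpha+o(1)$. Since $\Delta>\varepsilon$ with prior probability $1-o(1)$, the same bound holds for some process with $\Delta>\varepsilon$. ∎
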